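# The least trace of an outlier in Bayesian heavy-tailed transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian linear regression, an outlier that moves to infinity leaves a power of the scale parameter in the posterior density when the errors are Student's $t$, and leaves nothing when they have log-Pareto tails. We determine how much can be gained by changing the error distribution in any model $Y=g\varepsilon$ where $g$ belongs to an algebraic matrix group. This class contains univariate and multivariate regression, as well as models for covariance matrices and rigid motions. Among all error densities with bounded influence, the least trace that a remote outlier can leave is given by an explicit formula, computable by linear algebra. We deduce a complete classification of the models in which some error density rejects every outlier: the group must have polynomial growth, or be such a group together with a single, suitably acting scale parameter. For these models, one generic construction rejects any number of outliers along arbitrary paths, under moment conditions on the prior. We also show that, with an unrestricted $p\times p$ scatter matrix and the usual conjugate prior, no error density with bounded influence withstands an outlier fraction above about $1/p$.

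## 1 Introduction

Consider the regression $Y_i=\mathbf x_i^T\boldsymbol\beta+\sigma\varepsilon_i$, and let one response go to infinity. With normal errors, the posterior distribution follows it. With Student's $t$ errors having $\alpha$ degrees of freedom, the posterior distribution converges, but the outlier leaves a *trace*, namely a factor $\sigma^\alpha$ (Gagnon and Hayashi, 2023). With log-Pareto tails there is no trace, a property called *whole robustness* (Desgagné, 2015; Gagnon et al., 2020). The three models differ only in the error density.

These results belong to the theory of resolution of conflict, which goes back to Dawid (1973) and O'Hagan (1979) and is reviewed by O'Hagan and Pericchi (2012). The theory has progressed one model at a time. Gagnon (2025) gave a short proof for linear regression by exploiting the tails of the prior distribution, and proposed it as a template for other models. That paper also observes that the heavy-tailed approach is not generic, since a suitable density must be found for each new model.

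For multivariate data it is not clear that such a density exists. Hamura et al. (2025) gave an example in which a heavy-tailed scale shared by all coordinates fails to reject an outlier. Arashi and Sadeghkhani (2026) computed the trace for heavy-tailed scale mixtures of normals. For the heaviest ones it is the angular Gaussian density of Tyler (1987), so the direction of the outlier is retained. These are the closest results to ours. They concern particular families of densities and leave open whether another density would do better.

We optimize over the error density, for a class of models containing all of the above. Theorem 1 gives the least possible trace. It shows, for instance, that Tyler's factor cannot be improved in the worst case, even by non-elliptical densities. Theorem 2 identifies the models in which the trace can be removed, and supplies a density that removes it. The obstruction is one of volume: a probability density cannot decay slowly in a direction in which the group produces exponentially many disjoint copies of a set.

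Several ideas in the proofs come from other areas. The lower bound is a packing argument of the kind used in differential privacy (Hardt and Talwar, 2010). The upper bound uses the iteration of Rubio de Francia (1984) for constructing weights. Piecewise linear functions similar to our exponent appear in the work of Benoist and Kobayashi (2015) on homogeneous spaces.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 contain the proofs, and Section 6 concludes. Three lemmas are deferred to Appendix A.

## 2 Context, model and assumptions

We observe $y_1,\ldots,y_n$ in a sample space $\mathcal Y$, modelled as
$$Y_i=g_i(\theta)\,\varepsilon_i,\qquad i=1,\ldots,n. \tag{1}$$
The errors are independent with a positive density $f$, and are independent of the parameter $\theta$. The known measurable maps $g_i$, which may involve covariates, take values in a group $G$.

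**Assumption 1.** The group $G$ is the identity component of a group of invertible $r\times r$ real matrices defined by polynomial equations. The sample space $\mathcal Y$ is a non-compact orbit of $G$ that spans $\mathbb R^r$.

Affine maps $\varepsilon\mapsto\mu+A\varepsilon$ are covered by appending a coordinate equal to 1. The maps $\varepsilon\mapsto A\varepsilon A^T$ on positive definite matrices are covered as well. We write $y\to\infty$ when $y$ leaves every compact subset of $\mathcal Y$. No path is prescribed.

Let $d=\dim\mathcal Y$. Densities are taken with respect to surface measure, and $J(g,y)$ is the Jacobian of $g$ at $y$. For a function $\phi\ge0$ on $\mathcal Y$, put
$$(g\cdot\phi)(y)=\phi(g^{-1}y)\,J(g^{-1},y).$$
This action preserves integrals and inequalities, and $g\cdot f$ is the density of $g\varepsilon$. Define
$$R_f(g,y)=\frac{(g\cdot f)(y)}{f(y)},\qquad \Lambda_f(g)=\sup_yR_f(g,y),\qquad T_f(g)=\limsup_{y\to\infty}R_f(g,y).$$
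An observation $y$ multiplies the odds of $g$ against the identity by $R_f(g,y)$. We call $T_f$ the *trace*. For Student's $t$ regression it equals $\sigma^\alpha$. If $P$ is the distribution with density $f$, then
$$R_f(gh,y)=R_f(g,y)\,R_f(h,g^{-1}y),\qquad P(gB)=\int_B\frac{P(\mathrm dx)}{R_f(g,gx)}. \tag{2}$$

We say that $f$ has *bounded influence* if $\Lambda_f$ is bounded on compact subsets of $G$. This means that a single observation cannot produce arbitrarily large odds between nearby parameter values. Student's $t$ and log-Pareto-tailed densities have this property, and the normal density does not.

Only the tails of $f$ matter here. Let $f$ have bounded influence, let $f_0$ be a continuous positive density, and let $\chi:\mathcal Y\to[0,1]$ be continuous with compact support. With the appropriate $c>0$,
$$\chi f_0+c(1-\chi)f \tag{3}$$
is a density. Its ratio to $f$ is bounded above and below, and is constant outside a compact set. It therefore has the same limiting likelihood ratios as $f$, and $\Lambda_f$ changes by at most a constant factor.

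We next recall the standard decomposition of $G$ (Mostow, 1955, 1956; Knapp, 2002, Chapter VII). In suitable coordinates,
$$G=L\ltimes N,\qquad L=K\exp(\mathfrak a)K.$$
Here $N$ is a connected normal subgroup of unipotent matrices, $L$ is closed under transposition, and $K$ consists of the orthogonal matrices in $L$. The space $\mathfrak a$ is a maximal commutative space of symmetric matrices in the Lie algebra of $L$. One may think of $N$ as shifts and shears, $K$ as rotations, and $\mathfrak a$ as logarithms of scales. The Lie algebras of $G$, $L$ and $N$ are denoted by $\mathfrak g$, $\mathfrak l$ and $\mathfrak n$, and $\|\cdot\|$ is the operator norm.

The maps $\operatorname{ad}D:X\mapsto DX-XD$, for $D\in\mathfrak a$, commute and are self-adjoint for the Frobenius inner product. Hence $\mathfrak g$ has an orthonormal basis $V_1,\ldots,V_q$, and there are linear forms $\lambda_j$ on $\mathfrak a$, such that
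$$e^{D}V_je^{-D}=e^{-\lambda_j(D)}V_j,\qquad D\in\mathfrak a. \tag{4}$$
Call $I\subset\{1,\ldots,q\}$ *free* if the vectors $V_jy$, $j\in I$, are linearly independent for some $y\in\mathcal Y$. By analyticity they are then independent on a dense open set. The empty set is free. The central quantity of this paper is
$$w(D)=\max_{I\text{ free}}\ \sum_{j\in I}\lambda_j(D). \tag{5}$$
To compute it, take a generic $y$ and go through the positive $\lambda_j(D)$ in decreasing order, keeping an index whenever $V_jy$ is independent of the vectors already kept.

**Proposition 1.** *For $\epsilon>0$, the formula*
$$\Psi(\kappa e^D\kappa')=e^{w(D)}(1+\epsilon\|D\|)^{1+\dim\mathfrak a},\qquad \kappa,\kappa'\in K,\ D\in\mathfrak a,$$
*defines a continuous function on $L$ with $\Psi(\ell\ell')\le\Psi(\ell)\Psi(\ell')$.*

*Proof.* Extend each map $X\mapsto Xy$ to the exterior algebra $\bigwedge\mathfrak g$, and let $\mathcal Z$ be the intersection of the kernels over $y\in\mathcal Y$. This subspace is invariant under conjugation by $G$. On the quotient $\bigwedge\mathfrak g/\mathcal Z$, the group $K$ acts orthogonally and $e^{-D}$ is self-adjoint.

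The quotient is spanned by the images of the products $\bigwedge_{j\in I}V_j$. Such an image is non-zero exactly when $I$ is free, and it is then an eigenvector of $e^{-D}$ with eigenvalue $\exp\sum_{j\in I}\lambda_j(D)$. Thus, for $\ell=\kappa e^D\kappa'$, the number $e^{w(D)}$ is the operator norm of $\ell^{-1}$ on the quotient. It is therefore well defined, continuous and submultiplicative. Finally, $\|D\|=\log\max(\|\ell\|,\|\ell^{-1}\|)$ is continuous and subadditive in $\ell$. ∎

Two kinds of models will play a special role.

- The model is of **location type** if all $\lambda_j$ vanish, that is, if $\mathfrak a$ commutes with $\mathfrak g$. We then put $G_0=G$.
- The model is of **location–scale type** if $\mathfrak a=\mathbb RD_0$ for some $D_0\ne0$, the map $\operatorname{ad}D_0$ has no negative eigenvalue, and some $o\in\mathcal Y$ is annihilated by $D_0$ and by every element of $\mathfrak n$ that commutes with $D_0$. We then put $G_0=KN$.

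Transposition reverses the signs of the eigenvalues of $\operatorname{ad}D_0$ on $\mathfrak l$. The absence of negative eigenvalues thus forces $D_0$ to commute with $L$. In the second case, $G_0$ is therefore normal, and each $g\in G$ is uniquely $e^{sD_0}h$ with $s\in\mathbb R$ and $h\in G_0$.

In both cases $G_0$ is a compact extension of a nilpotent group, so the volume of its balls grows polynomially (Guivarc'h, 1973). Let $|h|$ be the distance from $h$ to the identity in the left-invariant Riemannian metric on $G_0$ given by the Frobenius inner product. It is subadditive and satisfies $|h^{-1}|=|h|$. Put $W(g)=1+|g|$ for the location type, and
$$W(e^{sD_0}h)=1+|h|+|s|+e^{-s}$$
for the location–scale type. The next assumption is used only in the last part of Theorem 2.

**Assumption 2.** The prior distribution is proper, and each $W(g_i(\theta))$ has finite prior moments of all orders.

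In linear regression, $W(g_i(\theta))=1+|\mathbf x_i^T\boldsymbol\beta|/\sigma+|\log\sigma|+1/\sigma$. The normal–inverse-gamma prior of Gagnon (2025) thus satisfies Assumption 2.

## 3 Robustness characterization results

A change of scale that pulls the whole sample space towards the centre says nothing about outliers. To exclude it, call $D\in\mathfrak a$ *escaping* if, for every compact $C\subset\mathcal Y$, there is a non-empty open $B\subset\mathcal Y$ such that $e^{tD}B$ is disjoint from $C$ for all $t\ge0$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

**(a)** *If $f$ has bounded influence, there is $c>0$ such that $\Lambda_f(e^D)\ge c\,e^{w(D)}$ for all $D\in\mathfrak a$. Moreover, $T_f(e^D)\ge e^{w(D)}$ for every escaping $D$.*

**(b)** *For every $\epsilon>0$, there is a density $f$ with bounded influence such that, for all $D\in\mathfrak a$ and $\kappa,\kappa'\in K$,*
$$\Lambda_f(\kappa e^D\kappa')\le e^{w(D)}(1+\epsilon\|D\|)^{1+\dim\mathfrak a}.$$

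**(c)** *For every escaping $D$,*
$$\inf_fT_f(e^D)=e^{w(D)},$$
*where the infimum is over densities with bounded influence. It is unchanged if $f$ must agree with a given continuous positive density on a given compact set.*

The density in (b) is nearly optimal for all $D$ at once. The next result says when the trace can be removed. Its first statement requires neither bounded influence nor continuity of $f$.

**Theorem 2.** *Suppose that Assumption 1 holds. The following statements are equivalent.*

**(a)** *For some error density $f$ and some distribution $\Pi$ on $G$ with a continuous positive density, the update of $\Pi$ by one observation $y$ of $g\varepsilon$ is proper for $y$ outside a compact set and converges weakly to $\Pi$ as $y\to\infty$.*

**(b)** *$w(D)=0$ for every escaping $D$.*

**(c)** *The model is of location type or of location–scale type.*

*When they hold, there is a continuous positive $f$ with the following property, and it can be chosen to agree with a given continuous positive density on a given compact set. Consider any model (1) satisfying Assumption 2 and any set of outliers $\mathrm O\subset\{1,\ldots,n\}$. As $y_i\to\infty$ for $i\in\mathrm O$, with the other observations fixed, the marginal likelihoods satisfy*
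$$m(\mathbf y)\Big/\prod_{i\in\mathrm O}f(y_i)\to m(\mathbf y_{\mathrm O^c}),$$
*and the posterior distribution converges in total variation to the posterior distribution given $\mathbf y_{\mathrm O^c}$.*

In (a), $\Pi$ may be the prior or, when $f$ is continuous, the posterior given the non-outliers. A random error density that is independent of $g$ under $\Pi$ acts on one observation as its mean does. Statement (a) thus also covers priors on the degrees of freedom and nonparametric priors on $f$.

Table 1 evaluates the results in five models. For the vector models, the shift in coordinate $i$ has $\lambda=-t_i$, and the matrix unit $E_{ij}$ has $\lambda=t_j-t_i$. Both move only coordinate $i$, so a set is free exactly when it contains at most one element for each $i$. In the last row, the set $\{E_{ij}:t_j>t_i\}$ is free, as one sees at the identity matrix.

**Table 1.** The exponent for $D=\operatorname{diag}(t_1,\ldots,t_p)$, with all $t_i=t$ in the first row and $p\ge2$ in the others.

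| Model | $w(D)$ | Escaping $D$ | Whole robustness |
|---|---|---|---|
| $\mu+\sigma U\varepsilon$, $U$ unit lower triangular | $p\max(0,-t)$ | $t\ge0$ | possible |
| $\mu+A\varepsilon$, $A$ diagonal | $\sum_i\max(0,-t_i)$ | $\max_it_i\ge0$ | impossible |
| $\mu+A\varepsilon$, $A$ lower triangular | $\sum_i[\max(0,t_1,\ldots,t_i)-t_i]$ | $\max_it_i\ge0$ | impossible |
| $\mu+A\varepsilon$, $A$ unrestricted | $\sum_i[\max(0,t_1,\ldots,t_p)-t_i]$ | $\max_it_i\ge0$ | impossible |
| $A\varepsilon A^T$, $\varepsilon$ positive definite | $\sum_{i<j}\lvert t_i-t_j\rvert$ | all | impossible |

The first row includes longitudinal responses with unknown autoregressive coefficients and a common innovation scale. Whole robustness is possible there even though the dependence is unknown. Rigid motions give an example of location type.

In the fourth row, the least trace is $\|A\|^p/\det A$ with $A=e^D$. This is the maximum of Tyler's factor $\|A^{-1}u\|^{-p}/\det A$ over unit vectors $u$. In the last row with $p=3$, the least trace at $A=\operatorname{diag}(2,1,1/2)$ is 16. Every density with bounded influence thus allows arbitrarily remote observations to multiply these odds by about 16 or more.

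Having a single scale parameter is not sufficient. For bivariate data, let $A$ be lower triangular with an unknown off-diagonal entry. Whole robustness is possible if the diagonal of $A$ is $(\sigma,\sigma^2)$, and impossible if it is $(\sigma^2,\sigma)$.

The exponent $w$ also governs how light the tails of a distribution must be to withstand $k$ outliers. Say that a distribution $\Pi$ on $G$ *withstands $k$ outliers* if its updates by $k$ arbitrary observations of $g\varepsilon$ form a tight family.

**Proposition 2.** *Suppose that Assumption 1 holds. If $f$ has bounded influence and $\Pi$ withstands $k$ outliers, then for every compact $H\subset G$,*
$$e^{kw(D)}\,\Pi(e^DH)\to0\quad\text{as }\|D\|\to\infty.$$
*Conversely, if $G=L$ and $\int\Psi^k\,\mathrm d\Pi<\infty$, then $\Pi$ withstands $k$ outliers under the density of Theorem 1(b).*

*Proof.* By Theorem 1(a) and (2), there is a $y$ with $R_f(g,y)\ge ce^{w(D)}$ for all $g\in e^DH$, where $c>0$ does not depend on $D$. Put all $k$ observations at $y$. Some fixed compact set has posterior probability at least $1/2$, and $R_f$ is bounded on it. The posterior probability of $e^DH$ is therefore at least a constant times $e^{kw(D)}\Pi(e^DH)$. By tightness it tends to zero.

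For the converse, $1/\Psi(g^{-1})\le R_f(g,y)\le\Psi(g)$. The posterior density with respect to $\Pi$ is then at most a fixed multiple of $\Psi^k$. ∎

For example, take a sample of size $n$ from the unrestricted model, with $n-k$ fixed observations, and let $D=\operatorname{diag}(1,0,\ldots,0)$, so that $w(D)=p-1$. Suppose that the prior probability of $e^{tD}H$ is at least $ce^{-\gamma t}$ for $t\ge0$. This holds for some $\gamma$ under a normal–inverse-Wishart prior, with a uniform rotational part. On $e^{tD}H$, each fixed observation has likelihood at least $ce^{-t}$, because $e^{-tD}y_i$ stays bounded. Proposition 2, applied to the posterior given the fixed observations, then requires $k(p-1)<n-k+\gamma$, that is,
$$k<(n+\gamma)/p.$$
Bounds of this order are known for M-estimators (Maronna, 1976) and for scale mixtures of normals (Arashi and Sadeghkhani, 2026). Here the bound holds for every error density with bounded influence.

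## 4 Proof of Theorem 1

Result (c) follows from (a), from (b) with $\epsilon\to0$, and from (3). Below, $c$ and $M$ denote positive constants that may change from line to line.

**Result (a).** The key step is Lemma 1: for each non-empty open $B\subset\mathcal Y$, there is $c_B>0$ such that
$$\sup_{x\in B}R_f(e^D,e^Dx)\ge c_B\,e^{w(D)},\qquad D\in\mathfrak a. \tag{6}$$
This gives the bound on $\Lambda_f$.

Now let $D$ be escaping and let $e^\eta>T_f(e^D)$. Then $R_f(e^D,y)\le e^\eta$ outside some compact set $C$. Choose $B$ such that $e^{tD}B$ avoids $C$ for all $t\ge0$. For $x\in B$ and each integer $j\ge1$, (2) gives
$$R_f(e^{jD},e^{jD}x)=\prod_{i=1}^jR_f(e^D,e^{iD}x)\le e^{j\eta}.$$
Applying (6) to $jD$ yields $c_Be^{jw(D)}\le e^{j\eta}$ for all $j$. Hence $\eta\ge w(D)$.

**Result (b).** We first build a function that satisfies the required bound up to a constant, and then remove the constant.

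Let $|g|_G$ be a left-invariant Riemannian distance from $g$ to the identity in $G$, and let $\mathrm dg$ be a left Haar measure. Balls in $G$ grow at most exponentially, so we can fix $b>0$ with $\int e^{-b|g|_G}\,\mathrm dg<\infty$. Call a function $\phi\ge0$ *regular* if $0<\int\phi<\infty$ and
$$g\cdot\phi\le e^{b|g|_G}\phi\quad\text{for all }g\in G.$$
Using $g^{-1}$ gives the matching lower bound $g\cdot\phi\ge e^{-b|g|_G}\phi$. Since $G$ acts transitively, a regular function is finite, positive and continuous.

For any $\psi\ge0$ with $0<\int\psi<\infty$, the function
$$\mathcal S\psi=\int_Ge^{-b|g|_G}\,(g\cdot\psi)\,\mathrm dg$$
is regular, by left invariance and the triangle inequality. Lemma 2 states that, for all regular $\phi$ and all $D\in\mathfrak a$,
$$e^D\cdot\phi\le Me^{w(D)}\,\mathcal S(e^D\cdot\phi). \tag{7}$$

Fix a lattice $\Gamma$ in $\mathfrak a$ and define
$$\mathcal A\phi=\sum_{D'\in\Gamma}(1+\epsilon\|D'\|)^{-1-\dim\mathfrak a}\,\mathcal S(e^{D'}\cdot\phi).$$
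The weights are summable. Thus $\mathcal A$ is linear, preserves regularity, and multiplies integrals by a finite constant $M_0$.

Let $\phi$ be regular and $\ell=\kappa e^D\kappa'\in L$. Take $D'\in\Gamma$ nearest to $D$. Then $\ell=\kappa e^{D'}u$, where $u=e^{D-D'}\kappa'$ lies in a fixed compact set. We use in turn the regularity of $\phi$, inequality (7), and the regularity of $\mathcal S(e^{D'}\cdot\phi)$:
$$\ell\cdot\phi\le M\,(\kappa e^{D'})\cdot\phi\le Me^{w(D')}\,\kappa\cdot\mathcal S(e^{D'}\cdot\phi)\le Me^{w(D')}\,\mathcal S(e^{D'}\cdot\phi).$$
The last expression is at most $M\Psi(e^{D'})\mathcal A\phi$, and $\Psi(e^{D'})\le M\Psi(\ell)$ by Proposition 1. Therefore
$$\ell\cdot\phi\le M\,\Psi(\ell)\,\mathcal A\phi,\qquad \ell\in L. \tag{8}$$

Starting from any regular $\phi_0$, set
$$\phi=\sum_{j\ge0}(2M_0)^{-j}\mathcal A^j\phi_0.$$
This function is regular and satisfies $\mathcal A\phi\le2M_0\phi$. Finally, let
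$$F=\sup_{\ell\in L}\frac{\ell\cdot\phi}{\Psi(\ell)}.$$
The function $F$ is lower semicontinuous, and (8) gives $\phi\le F\le M\phi$. Hence $f=F/\int F$ is a positive density with bounded influence. For $\ell_0\in L$, Proposition 1 gives
$$\ell_0\cdot F=\sup_\ell\frac{(\ell_0\ell)\cdot\phi}{\Psi(\ell)}\le\Psi(\ell_0)\sup_\ell\frac{(\ell_0\ell)\cdot\phi}{\Psi(\ell_0\ell)}=\Psi(\ell_0)F.$$
This is Result (b). ∎

## 5 Proof of Theorem 2

We prove that (a) implies (b) and that (b) implies (c). We then deduce the last part of the theorem from (c). That part implies (a), by taking $n=1$, $\theta=g$, and a prior with a continuous positive density that satisfies Assumption 2.

**From (a) to (b).** We smooth $f$ so that Theorem 1 applies. Let $\pi$ be the density of $\Pi$ with respect to $\mathrm dg$. Let $\varphi$ be a continuous, compactly supported probability density on $G$, and put $\tilde f=\int\varphi(g)(g\cdot f)\,\mathrm dg$. With $m(y)$ the marginal density,
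$$\frac{(h\cdot\tilde f)(y)}{m(y)}=\mathbb E\left[\frac{\varphi(h^{-1}g)}{\pi(g)}\ \middle|\ y\right]. \tag{9}$$
The test function $g\mapsto\varphi(h^{-1}g)/\pi(g)$ is bounded and continuous, and has $\Pi$-mean 1. It depends continuously on $h$ in the supremum norm. By weak convergence, (9) tends to 1 uniformly for $h$ in compact sets. The same is then true of $R_{\tilde f}(h,y)$.

For one fixed $y$ with $m(y)<\infty$, (9) is positive and continuous in $h$. By transitivity, $\tilde f$ is positive and continuous. Hence $\tilde f$ has bounded influence and $T_{\tilde f}\equiv1$. Since $w\ge0$, Theorem 1(a) gives (b).

**From (b) to (c).** Suppose that $D\in\mathfrak a$ and that $\operatorname{ad}D$ has a positive eigenvalue. Then $\lambda_j(-D)>0$ for some $j$. Singletons are free because $\mathcal Y$ spans $\mathbb R^r$, so $w(-D)>0$. By (b), $-D$ is not escaping. This has the following consequence.

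> $(*)$ If $\xi:\mathcal Y\to\mathbb R$ is continuous and $\xi(e^{-tD}y)=e^{\beta t}\xi(y)$ for some $\beta\ge0$ and all $t$ and $y$, then $\xi$ is bounded.

Indeed, if $\xi$ were unbounded, the sets $B=\{|\xi|>\sup_C|\xi|\}$ would show that $-D$ is escaping. In particular $D$ is positive semidefinite, since a negative eigenvalue would give a linear form violating $(*)$.

Assume that the model is not of location type, and pick $\lambda_j\ne0$ and $D_0\in\mathfrak a$ with $\lambda_j(D_0)<0$. If $\lambda_j(D')=0$, then $D_0+uD'$ is positive semidefinite for every real $u$, which forces $D'=0$. Thus $\mathfrak a=\mathbb RD_0$. If $\operatorname{ad}D_0$ had a negative eigenvalue, then $-D_0$ would also be positive semidefinite, which is impossible. As in Section 2, $G_0=KN$ is normal, and $\tau(e^{sD_0}h)=s$ defines a continuous homomorphism on $G$.

It remains to find the point $o$. Fix $y_0\in\mathcal Y$. If $\tau$ vanished on the stabilizer of $y_0$, then $\xi(gy_0)=e^{-\tau(g)}$ would be well defined and would violate $(*)$. So some $g$ fixes $y_0$ and has $\tau(g)=s>0$. For every integer $i\ge1$,
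$$e^{-isD_0}y_0=e^{-isD_0}g^iy_0\in G_0y_0.$$
Orbits of connected unipotent groups are closed in $\mathbb R^r$ (Corwin and Greenleaf, 1990, Section 3.1). As $K$ is compact, $G_0y_0$ is closed. Letting $i\to\infty$ shows that $o=Ey_0$ belongs to $\mathcal Y$, where $E$ is the orthogonal projection onto $\ker D_0$. Clearly $D_0o=0$.

By $(*)$ with $\beta=0$, the set $E\mathcal Y$ is bounded. If $X\in\mathfrak n$ commutes with $D_0$, then $e^{uX}o=Ee^{uX}o$ is a bounded polynomial in $u$. Hence $Xo=0$, and the model is of location–scale type.

**Construction under (c).** We treat the location–scale type. For the location type, set $t=0$, omit the integral over $t$, and omit the step about scale.

Let $\psi$ be a continuous density on $\mathcal Y$ with compact support $C_0$. For a large constant $a$, define
$$f=c_a\int_0^\infty\!\!\int_{G_0}(1+t+|z|)^{-a}\,\big((e^{tD_0}z)\cdot\psi\big)\,\mathrm dz\,\mathrm dt, \tag{10}$$
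where $\mathrm dz$ is a left Haar measure. Polynomial growth ensures that a normalizing constant $c_a>0$ exists. In the univariate location–scale model, (10) has tails of order $|y|^{-1}(\log|y|)^{1-a}$, so it extends the log-Pareto construction. Put
$$\nu(y)=\inf\{1+t+|z|:\ t\ge0,\ z\in G_0,\ y\in e^{tD_0}zC_0\}.$$
Then $\nu(y)\to\infty$ as $y\to\infty$.

First let $h\in G_0$ and $h_t=e^{-tD_0}he^{tD_0}$. Since $\operatorname{ad}D_0$ has no negative eigenvalue, $|h_t|\le|h|$ for $t\ge0$. By left invariance, $h\cdot f$ is given by (10) with $|z|$ replaced by $|h_t^{-1}z|$. These two lengths differ by at most $|h|$. It follows that
$$(1+|h|)^{-a}f\le h\cdot f\le(1+|h|)^af.$$
The group $G_0$ is transitive because $D_0o=0$, so $f$ is finite, positive and continuous. Only terms with $1+t+|z|\ge\nu(y)$ contribute at $y$. Hence $R_f(h,y)\to1$ as $y\to\infty$.

Next consider a change of scale. For $s\ge0$, the function $e^{sD_0}\cdot f$ is given by (10) with $t\ge s$ and weight $(1+t-s+|z|)^{-a}$. This shows that $\Lambda_f(e^{sD_0})\le(1+s)^a$. Let $f_1$ be the part of (10) with $t\le1$. For $0\le s\le1$ and $\nu(y)>1$,
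$$1-\frac{f_1(y)}{f(y)}\le R_f(e^{sD_0},y)\le\left(1-\frac1{\nu(y)}\right)^{-a}.$$
By Lemma 3, $f_1(y)/f(y)\to0$ if $a$ is large enough. Thus $R_f(e^{sD_0},y)\to1$ uniformly in $s\in[0,1]$. By continuity and positivity, this ratio is also bounded below uniformly in $s\in[0,1]$ and $y\in\mathcal Y$. With (2), we obtain $\Lambda_f(e^{-sD_0})\le M^{1+s}$ for all $s\ge0$.

By (2), the elements $g$ for which $R_f(g,y)\to1$ form a subgroup, and $\Lambda_f$ is submultiplicative. We conclude that, for some $a'$ and all $g\in G$,
$$\lim_{y\to\infty}R_f(g,y)=1,\qquad \Lambda_f(g)\le M\,W(g)^{a'}. \tag{11}$$
Both properties survive the modification (3).

Finally, with $\Pi$ now the prior distribution of $\theta$,
$$\frac{m(\mathbf y)}{\prod_{i\in\mathrm O}f(y_i)}=\int\prod_{i\notin\mathrm O}(g_i(\theta)\cdot f)(y_i)\prod_{i\in\mathrm O}R_f(g_i(\theta),y_i)\,\Pi(\mathrm d\theta).$$
By (11), the second product tends to 1 and the integrand is at most a fixed multiple of $\prod_{i=1}^nW(g_i(\theta))^{a'}$. This bound is integrable by Assumption 2 and Hölder's inequality. The integrand therefore converges in $L^1(\Pi)$, which gives both the limit of the marginal likelihood and the convergence in total variation. ∎

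## 6 Conclusion

For the models of Assumption 1, what heavy tails can achieve is determined by the group. When the group is of location or location–scale type, the density (10) gives whole robustness. Otherwise every density with bounded influence leaves a trace, and (5) gives its least size. A user who needs complete rejection must then leave the form (1), for instance through an outlier component that is not tied to the parameters, as in Hamura et al. (2024) and Arashi and Sadeghkhani (2026).

The results have three limitations. First, they concern the rejection of entire observations. When only one coordinate is extreme, it may be preferable to keep the others, as in Hamura et al. (2025). Second, we do not show that the infimum in Theorem 1(c) is attained, and the density in Theorem 1(b) is not designed for computation.

Third, the classification relies on $\mathcal Y$ being an orbit in a vector space. Consider lines in the plane under area-preserving affine maps. The sample space is a projective plane with one point removed, and the group fixes that point with Jacobian 1. Any smooth positive density on the projective plane then satisfies $R_f\to1$, although the group is of neither type. Classifying such projective models remains open.

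## A Three lemmas

Assumption 1 is in force throughout.

**Lemma 1.** *If $f$ has bounded influence and $B\subset\mathcal Y$ is open and non-empty, there is $c_B>0$ such that (6) holds.*

*Proof.* Write $R^*=\sup_{x\in B}R_f(e^D,e^Dx)$. There are finitely many free sets, so it suffices to prove $R^*\ge c\exp\sum_{j\in I}\lambda_j(D)$ for each of them, with $c$ independent of $D$. Indices with $\lambda_j\equiv0$ can be dropped. If $I$ is empty, (2) gives $1\ge P(e^DB)\ge P(B)/R^*$.

Otherwise, relabel so that $I=\{1,\ldots,l\}$. By (4), each $V_j$ with $j\in I$ is similar to $2V_j$ and is therefore nilpotent. Hence
$$v(t)=e^{t_1V_1}\cdots e^{t_lV_l},\qquad t\in\mathbb R^l,$$
and its inverse are polynomial in $t$. Choose $x_0\in B$ at which the $V_jx_0$ are independent, and a linear map $Q:\mathbb R^r\to\mathbb R^l$ sending them to the standard basis. The polynomial
$$\Delta(t,x)=\det\big[Q\,\partial_jv(t)\,v(t)^{-1}x\big]_{j=1}^l$$
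satisfies $\Delta(0,x_0)=1$. Shrinking $B$ can only decrease $R^*$, so we may assume that $B$ is bounded and that $|\Delta(0,x)|\ge1/2$ on $B$.

*Step 1: $\Delta$ is not often small.* For a given degree, there is $\eta>0$ such that every polynomial with modulus at least $1/2$ at the origin has modulus at least $\eta$ on half of $[-1,1]^l$. If not, normalizing in the supremum norm and passing to a limit would give a non-zero polynomial vanishing on a set of positive measure. By rescaling, the same $\eta$ works for the box
$$\mathcal T=\prod_{j=1}^l\big[-e^{\lambda_j(D)},e^{\lambda_j(D)}\big].$$
With $B_t=\{x\in B:|\Delta(t,x)|\ge\eta\}$, Fubini's theorem gives
$$\int_{\mathcal T}P(B_t)\,\mathrm dt\ge\tfrac12\operatorname{vol}(\mathcal T)\,P(B). \tag{12}$$

*Step 2: the translates overlap little.* For $z\in\mathcal Y$, the polynomial map $t\mapsto Qv(t)z$ has Jacobian determinant $\Delta(t,v(t)z)$. By Bézout's theorem, the number of non-degenerate preimages of any point is bounded by a constant that depends only on the degree of $v$ and on $l$. The area formula then gives, uniformly in $z$,
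$$\operatorname{vol}\{t:v(t)z\in B_t\}\le M\operatorname{vol}(QB)/\eta.$$
Put $z=e^{-D}y$ and integrate with respect to $P(\mathrm dy)$:
$$\int_{\mathcal T}P\big(e^Dv(t)^{-1}B_t\big)\,\mathrm dt\le M. \tag{13}$$

*Step 3: each translate carries mass.* By (4), the elements $e^Dv(t)^{-1}e^{-D}$, $t\in\mathcal T$, lie in a compact set that does not depend on $D$. Bounded influence and (2) give
$$P\big(e^Dv(t)^{-1}B_t\big)\ge c\,P(e^DB_t)\ge c\,P(B_t)/R^*.$$
Together with (12) and (13), this yields $R^*\ge c\operatorname{vol}(\mathcal T)$, as required. ∎

**Lemma 2.** *There is a constant $M$ such that (7) holds for all regular $\phi$ and all $D\in\mathfrak a$.*

*Proof.* Fix $y\in\mathcal Y$. We show that $e^D\cdot\phi$ keeps a fixed fraction of its value at $y$ when it is moved by any $g$ in a set of measure at least $ce^{-w(D)}$.

Let $Z_1,\ldots,Z_{q-d}$ be an orthonormal basis of $\{X\in\mathfrak g:Xy=0\}$. By the Cauchy–Binet formula, there is a set $I$ of $d$ indices such that $(Z_1,\ldots,Z_{q-d},(V_j)_{j\in I})$ has determinant at least $\binom qd^{-1/2}$ in absolute value, relative to the basis $(V_j)_{j\le q}$. In particular, $I$ is free.

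As $y$ varies, these frames stay in a compact set of bases of $\mathfrak g$. By the inverse function theorem, there is $\delta>0$, independent of $y$, with the following properties. On $[-\delta,\delta]^q$, the map
$$(z,t)\mapsto g=uv,\qquad u=\exp\sum_iz_iZ_i,\qquad v=\exp\sum_{j\in I}t_jV_j,$$
is injective, its Jacobian is bounded below by a positive constant independent of $y$, and $|u|_G,|v|_G\le1/2$.

Restrict the map to $|t_j|\le\delta\min(1,e^{-\lambda_j(D)})$. Subsets of free sets are free, so the image has Haar measure at least
$$c\exp\Big(-\sum_{j\in I}\max(0,\lambda_j(D))\Big)\ge c\,e^{-w(D)}.$$

For $g=uv$ in this image, (4) shows that $v'=e^{-D}ve^D$ satisfies $|v'|_G\le1/2$. Also $u$ fixes $y$, so $J(u^{-1},y)=(u\cdot\phi)(y)/\phi(y)\ge e^{-b/2}$. Therefore
$$\big((ge^D)\cdot\phi\big)(y)=J(u^{-1},y)\,\big(e^D\cdot(v'\cdot\phi)\big)(y)\ge e^{-b}(e^D\cdot\phi)(y).$$
Integrating over the image, on which $|g|_G\le1$, gives $\mathcal S(e^D\cdot\phi)(y)\ge ce^{-w(D)}(e^D\cdot\phi)(y)$. ∎

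**Lemma 3.** *In a model of location–scale type, let $f$ be given by (10) and let $f_1$ be the part with $t\le1$. If $a$ is large enough, then $f_1(y)/f(y)\to0$ as $y\to\infty$.*

*Proof.* The constants $c_1,\ldots,c_4$ below do not depend on $a$. Define
$$\rho=\rho(y)=\inf\{1+|z|:\ 0\le t\le1,\ z\in G_0,\ y\in e^{tD_0}zC_0\}.$$
This is finite because $G_0$ is transitive, and it tends to infinity with $y$.

Each $z\in G_0$ is a product of at most $1+|z|$ elements of the unit ball. Moving the factors from $K$ to the right, we can write $z=n_1\cdots n_j\kappa$ with $j\le1+|z|$, $\kappa\in K$, and the $n_i$ in a fixed compact subset of $N$. Since $N$ is unit triangular in some basis,
$$\|z\|,\ \|z^{-1}\|\le M(1+|z|)^r. \tag{14}$$
Moreover, $\|g^{-1}\|^{-d}\le J(g,\cdot)\le\|g\|^d$ for all $g\in G$. With polynomial growth, this gives, for $a$ large,
$$f_1(y)\le M\int_{1+|z|\ge\rho}(1+|z|)^{rd-a}\,\mathrm dz\le M\rho^{c_1-a}. \tag{15}$$

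We now bound $f$ from below. Decompose $\mathfrak n=\mathfrak n^+\oplus\mathfrak n^0$ according to the positive and zero eigenvalues of $\operatorname{ad}D_0$. Then $\mathfrak n^+$ is an ideal of $\mathfrak n$. The subalgebra $\mathfrak n^0$ annihilates $o$ and is preserved by conjugation by $K$, so it annihilates every point of $Ko$.

Write $y=e^{tD_0}zo$ with $0\le t\le1$ and $|z|\le M\rho$. Factor $z=e^{X}e^{X^0}\kappa$ with $X\in\mathfrak n^+$, $X^0\in\mathfrak n^0$ and $\kappa\in K$. The exponential and the logarithm are polynomial maps between $\mathfrak n$ and $N$, so (14) gives $\|X\|\le M\rho^{c_2}$. For $u\ge t$,
$$e^{-uD_0}y=\exp\big(e^{-(u-t)\operatorname{ad}D_0}X\big)\,\kappa o.$$
This point lies in a fixed compact set $C_1\subset\mathcal Y$ whenever $u\ge u_0=c_3\log(2\rho)$.

The function $\int_{G_0}(1+|z|)^{-a}(z\cdot\psi)\,\mathrm dz$ is positive and lower semicontinuous, so it is bounded below on $C_1$. We also have $1+u+|z|\le(1+u)(1+|z|)$ and $J(e^{-uD_0},y)\ge e^{-d\|D_0\|u}$. Restricting the outer integral in (10) to $[u_0,u_0+1]$ therefore gives
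$$f(y)\ge c\,\rho^{-c_4}(\log(2\rho))^{-a}.$$
Comparing with (15) proves the lemma for all sufficiently large $a>c_1+c_4$. ∎
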